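\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{bm}

\newcommand{\PB}{\bm{P}}
\newcommand{\PT}{\bm{P}_{\bm{\theta}}}
\newcommand{\BP}{\mathcal{B}_{\bm{P}}}
\newcommand{\dpi}{\,d\bm{\pi}(\bm{\theta})}
\DeclareMathOperator{\CUT}{CUT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Redundancy of a~Bayesian Code \\ from a~Single Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Take the Shannon-Fano code of a~computable Bayesian mixture and
  precede it with a~codeword $c(n)$ for the data length. D\k{e}bowski
  showed that the total length ultimately exceeds the prefix
  Kolmogorov complexity by less than $|c(n)|+1$, almost surely for
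  prior-almost every parameter. The earlier proofs have two stages:
  an almost sure law for the mixture, and its transfer to the
  parameterized measures.

  We prove the full theorem in one stage. We add up the parameterized
  probabilities of the strings on which the code may miss the margin.
  By the Kraft inequality, this series has prior mean at most one,
  and the claim holds for every parameter at which it converges. The
  same series also handles Martin-L\"of random parameters and bounds
  the catch-up time.
\end{abstract}

\section{Why does a~Bayesian code catch up?}
\label{secWhy}

A~statistical model usually has uncountably many parameter values, so
most of its members cannot be built into any compression program. It is
therefore fair to judge a~computable code against the best effective
description of the data instead of against their true probability.
D\k{e}bowski \cite{Debowski09} made this precise with the prefix
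Kolmogorov complexity $K(x)$ and the following two
notions.\footnote{We keep the notation of \cite{Debowski09}. Data are
  strings $x\in\mathbb{X}^+$ over a~countable alphabet, whereas
  codewords and programs are strings over
  $\mathbb{Y}=\{0,\dots,D-1\}$. Logarithms have base $D$ and $|x|$ is
  the length of $x$. The first $n$ symbols of a~sequence
  $\bm{x}\in\mathbb{X}^\infty$ form the string $x^n$. For a~measure
  $\PB$ on $\mathbb{X}^\infty$, we write $\PB(x)$ for the measure of
  the cylinder of sequences that begin with $x$. A~code is computable
  if both encoding and decoding are.}

\begin{definition}[superuniversal codes]
  Let $\mathcal{X}\subset\mathbb{X}^\infty$. A~computable prefix code
  $C$ is $(\mathcal{X},f(n))$-superuniversal if each
  $\bm{x}\in\mathcal{X}$ violates the inequality
  \begin{align}
    \label{Margin}
    |C(x^n)|-K(x^n)<f(n)
  \end{align}
  for only finitely many $n$.
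\end{definition}

\begin{definition}[catch-up time]
  The supremum of those $n$ for which (\ref{Margin}) fails is denoted
  $\CUT(\bm{x};C)$, with $\sup\emptyset=0$.
\end{definition}

The main theorem of \cite{Debowski09}, stated there as Corollaries
III.5 and III.6, concerns the mixture
\begin{align}
  \label{Mixture}
  \PB(x)=\int\PT(x)\dpi
\end{align}
of arbitrary probability measures $\PT$ with an arbitrary prior
$\bm{\pi}$. If $\PB$ is computable then its Shannon-Fano code, preceded
by a~codeword $c(n)$ for the data length, is
$(\BP,|c(n)|+1)$-superuniversal on an explicit set $\BP$. Moreover,
$\PT(\BP)=1$ for $\bm{\pi}$-almost all $\bm{\theta}$.

The proofs known to us proceed in two stages. The first stage shows
that $\PB(\BP)=1$. In \cite{Debowski09} this comes from a~form of
Barron's inequality \cite{Barron85}, which is proved by applying the
Markov inequality to the ratio $D^{-K(x^n)}/\PB(x^n)$, then the Kraft
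inequality, and then the Borel-Cantelli lemma. A~quicker way is to
notice that G\'acs's sum
\begin{align}
  \label{Gacs}
  \sum_n D^{-K(x^n)}/\PB(x^n)
\end{align}
is $\PB$-integrable, so that its terms tend to zero almost surely; see
\cite{Gacs80}, \cite[Proposition 2.21]{BienvenuEtAl11}, and the ample
excess lemma of \cite{MillerYu08}.

The second stage passes from $\PB$ to $\PT$, in a~manner familiar from
Dawid \cite{Dawid84}. One first extends (\ref{Mixture}) from strings to
all measurable sets of sequences,
\begin{align}
  \label{Transfer}
  \PB(\mathcal{A})=\int\PT(\mathcal{A})\dpi .
\end{align}
This takes a~monotone class argument, left implicit in
\cite{Debowski09}. One then deduces that $\PT(\BP)=1$ almost
everywhere, either through the level sets of $\PT(\BP)$, as in
\cite{Debowski09}, or because $1-\PT(\BP)$ is nonnegative and has zero
integral. Sum (\ref{Gacs}) followed by identity (\ref{Transfer}) is the
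simplest proof that we could assemble from the literature.

Our observation is that one stage suffices if the prior is dealt with
\emph{before} infinite sequences are considered. The code can miss its
margin only on a~fixed set $U$ of strings, which does not depend on
$\bm{\theta}$. Formula (\ref{Mixture}), just as it stands, shows that
$\sum_{x\in U}\PT(x)$ converges for almost every $\bm{\theta}$, and
convergence is all that is needed.

The ingredients are classical. Bounding the probability of such a~set
by a~Kraft sum is how one proves the competitive optimality of the
Shannon code \cite[Section 5.11]{CoverThomas91}. Families of cylinders
with summable probabilities are, in their effective form, Solovay
tests, cf.\ \cite[Section 2]{NiesStephan19}. Averaging over a~prior in
order to control most parameters is a~standard device of universal
coding \cite{MerhavFeder95,BarronHengartner98}. We claim only their
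arrangement into a~direct proof.

Section \ref{secUnlucky} recalls the standard background and defines
the set $U$. Section \ref{secMain} contains the proof and two
by-products. Section \ref{secConclusion} closes with a~question.

The earlier proofs are short already, so the saving is modest in lines,
but it is of two definite kinds. Firstly, the second stage disappears.
The whole argument has as many steps as the treatment of (\ref{Gacs})
alone, and it uses neither (\ref{Transfer}) nor any almost sure
statement about the mixture. Indeed, $\PB$ is never extended to
a~measure on sequences. Secondly, no likelihood ratio is formed. Hence
the main proof has no use for Barron's inequality, for the Markov step
behind it, or for conventions about vanishing denominators.

\section{The ``unlucky'' strings}
\label{secUnlucky}

We begin with the background that every proof of the theorem shares.
\begin{enumerate}
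\item The complexity $K(x)$ is the length of a~shortest program for $x$
  on a~fixed universal computer whose programs form a~prefix-free set
  \cite{LiVitanyi97}. The shortest programs of distinct strings thus
  determine disjoint $D$-ary subintervals of $[0,1)$, which gives the
  Kraft inequality
  \begin{align}
    \label{Kraft}
    \sum_x D^{-K(x)}\le 1 .
  \end{align}
\item A~model is a~family of probability measures $\PT$ on
  $\mathbb{X}^\infty$, indexed by a~probability space
  $(\bm{\Theta},\bm{\pi})$, such that $\bm{\theta}\mapsto\PT(x)$ is
  measurable for each string $x$. Its mixture $\PB$ is given by
  (\ref{Mixture}).
\item As in \cite{Debowski09}, we call $\PB$ computable if the function
  $(x,m)\mapsto\lfloor D^m\PB(x)\rfloor$ is computable.
\item The Shannon-Fano codeword $\bm{C}(x)$ has length
  $L(x):=\lceil-\log\PB(x)\rceil$. For each $n$, these codewords form
  a~prefix code for strings of length $n$, and this code is computable
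  uniformly in $n$ if $\PB$ is computable.\footnote{This textbook fact
    is taken for granted in \cite{Debowski09}. For completeness, here
    is the construction. Sort the strings of length $n$ and positive
    probability by increasing $L(x)$, breaking ties by a~fixed
    effective enumeration. Starting at $0$, lay half-open intervals of
    lengths $D^{-L(x)}\le\PB(x)$ side by side. They are disjoint
    $D$-ary subintervals of $[0,1)$, and $\bm{C}(x)$ consists of the
    $L(x)$ digits of the left endpoint. To compute it, find $L(x)$ as
    the least $m\ge 0$ with $\lfloor D^m\PB(x)\rfloor\ge 1$. Then list
    strings of length $n$, approximating their probabilities from
    below, until the mass found exceeds $1-D^{-L(x)}$. Every unlisted
    $y$ has $L(y)>L(x)$, so all predecessors of $x$ can be picked out
    of this finite list. Decoding is done by a~dovetailed search.}
  A~string with $\PB(x)=0$ gets no codeword, and its code length is
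  read as infinite.
\end{enumerate}

The quantity $K(x)+\log\PB(x)$ is called luckiness in
\cite{Debowski09}, which suggests the following name.

\begin{definition}[unlucky strings]
  A~string is unlucky if it belongs to the set
  \begin{align*}
    U:=\bigl\{x\in\mathbb{X}^+:\PB(x)\le D^{-K(x)}\bigr\} .
  \end{align*}
\end{definition}

\section{Bad luck ends for almost all parameters}
\label{secMain}

The theorem involves two more objects from \cite{Debowski09}.

\begin{definition}[Barron random sequences]
  The set $\BP$ consists of the sequences $\bm{x}$ such that
  $K(x^n)+\log\PB(x^n)>0$ for all large $n$. In other words, these are
  the sequences with finitely many prefixes in $U$.
\end{definition}

\begin{definition}[Bayesian code]
  Given a~model and a~prefix code $c:\mathbb{N}\to\mathbb{Y}^+$, the
  Bayesian code is $C(x):=c(|x|)\bm{C}(x)$.
\end{definition}

\begin{theorem}[D\k{e}bowski]
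  \label{theoMain}
  For every model:
  \begin{enumerate}
  \item[(i)] $\PT(\BP)=1$ for $\bm{\pi}$-almost all $\bm{\theta}$.
  \item[(ii)] If $\PB$ and $c$ are computable then $C$ is
    $(\BP,|c(n)|+1)$-superuniversal.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  (i) Put $T(\bm{\theta}):=\sum_{x\in U}\PT(x)$. Integrating this
  nonnegative series term by term, we obtain
  \begin{align}
    \label{Key}
    \int T(\bm{\theta})\dpi
    =\sum_{x\in U}\PB(x)
    \le\sum_{x\in U}D^{-K(x)}
    \le 1
  \end{align}
  from (\ref{Mixture}), the definition of $U$, and (\ref{Kraft}). So
  $T(\bm{\theta})<\infty$ for $\bm{\pi}$-almost all $\bm{\theta}$. For
  such $\bm{\theta}$, the Borel-Cantelli lemma says that $\PT$-almost
  every sequence has finitely many prefixes in $U$.

  (ii) The code $C$ is a~computable prefix code since $c$ is one and so
  is $\bm{C}$, given the length. If $x^n\notin U$ then
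  $|C(x^n)|<|c(n)|+1-\log\PB(x^n)<|c(n)|+1+K(x^n)$.
\end{IEEEproof}

\emph{Remark:} Part (i) uses no property of $K$ other than
(\ref{Kraft}), so $K$ may be replaced there with the length function of
any prefix code. For a~one-point parameter space, this recovers both
$\PB(\BP)=1$ and the form of Barron's inequality in \cite[Lemma
II.3]{Debowski09}.

The proof of the theorem is complete. The two corollaries below show
what else can be read from (\ref{Key}). The first one concerns the
catch-up time for the margin $f(n)=|c(n)|+1$.

\begin{corollary}
  For every model and every $m\ge 1$,
  \begin{align*}
    \int\PT\bigl(\CUT(\bm{x};C)\ge m\bigr)\dpi
    \le\sum_{x:|x|\ge m}D^{-K(x)} .
  \end{align*}
\end{corollary}

\begin{IEEEproof}
  Split the event according to the first prefix of length at least $m$
  that violates (\ref{Margin}). This presents it as a~disjoint union of
  cylinders of unlucky strings of length at least $m$. Now restrict the
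  sums in (\ref{Key}) to these strings.
\end{IEEEproof}

The right-hand side tends to zero and depends on neither the model nor
the prior.

The second corollary names parameters for which the theorem holds. Let
$\bm{\Theta}=\mathbb{Y}^\infty$ and let $\bm{\pi}$ be computable. Recall
that $\bm{\theta}$ is Martin-L\"of random if
$\bm{\theta}\notin\bigcap_j\mathcal{G}_j$ whenever the sets
$\mathcal{G}_j$ are uniformly effectively open and
$\bm{\pi}(\mathcal{G}_j)\le D^{-j}$. A~function $t$ is lower
semicomputable if the sets $\{t>r\}$ are effectively open, uniformly in
rational $r$. The statement below is not new in substance. A~result of
this kind is announced in \cite[Section IV]{Debowski09} and goes back
to Vovk and V'yugin \cite{VovkVyugin93}; see also \cite{Debowski09b}
and \cite[Proposition 6.1]{NiesStephan19}. Here it follows by enlarging
$U$ slightly.

\begin{corollary}
  Let $\bm{\pi}$ and $\PB$ be computable, and let
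  $\bm{\theta}\mapsto\PT(x)$ be lower semicomputable uniformly in $x$.
  Then $\PT(\BP)=1$ for every Martin-L\"of random $\bm{\theta}$.
\end{corollary}

\begin{IEEEproof}
  The set $U':=\{x:\PB(x)<D^{1-K(x)}\}$ contains $U$. It is computably
  enumerable, because $x\in U'$ exactly when some program $p$ outputs
  $x$ and $\PB(x)<D^{1-|p|}$. Hence
  $T'(\bm{\theta}):=\sum_{x\in U'}\PT(x)$ is lower semicomputable. As
  in (\ref{Key}), its integral is at most $D$. The sets
  $\mathcal{G}_j:=\{T'>D^{j+1}\}$ are therefore uniformly effectively
  open and satisfy $\bm{\pi}(\mathcal{G}_j)\le D^{-j}$. For a~random
  $\bm{\theta}$ we get $T(\bm{\theta})\le T'(\bm{\theta})<\infty$, and
  the Borel-Cantelli lemma applies as before.
\end{IEEEproof}

\section{Conclusion}
\label{secConclusion}

The number $T(\bm{\theta})$ is the expected number of unlucky prefixes
of data drawn from $\PT$. Thus (\ref{Key}) answers the question in the
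title of Section \ref{secWhy}. A~Bayesian code catches up with
Kolmogorov complexity because, on average over the prior and the data,
it misses its margin at most once along the whole infinite sequence.

For an individual parameter, the proof supplies only a~sufficient
condition, and we have not studied the converse.

\begin{question}
  For which models does $\PT(\BP)=1$ imply $T(\bm{\theta})<\infty$ at
  every parameter $\bm{\theta}$?
\end{question}

\end{document}
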